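# Positive Dyck path weights and a uniform busy-period formula for finite-pool queues with log-concave service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ customers join a single-server queue at independent exponential times, and let $s_n$ be the probability that the first busy period serves $n$ of them. For exponential service, Bet, Selen and Zocca expressed $s_n$ as an alternating sum over $2^{n-1}$ Dyck paths. We place new weights on the same paths. They represent $s_n$ for every law of positive service times, and they are nonnegative when the service density is log-concave. We then approximate the whole sum by one explicit positive term, with relative error $O(n^{-1/2})$ uniformly in $n$, $N$ and the arrival rate. This estimate requires that the Laplace transform of the service time have an open domain and that the tilted service laws have bounded coefficient of variation. It covers all log-concave, gamma and phase-type laws. If in addition the load is bounded away from zero and infinity, a version of the formula has relative error $O(N^{-1/3})$ simultaneously for all $1\le n\le N$.

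## 1 Introduction

A queue fed by a finite population eventually empties for good, so only its transient behaviour is informative. There are two usual ways to describe this behaviour. Exact formulas hold for every population size, but they can hide even the order of magnitude of a probability. Limit theorems are transparent, but each covers one scaling regime. For the first busy period, we show how to pass from an exact formula to a single estimate that holds in all regimes.

We study the $\Delta_{(i)}/G/1$ queue of Honnappa, Jain and Ward [12] with exponential arrival times. Bet, Selen and Zocca [3, Theorem 2.1] found the law of the number $S$ of customers in the first busy period for exponential service and strictly decreasing arrival rates. Their formula is a signed sum with exponentially many terms. Boxma, Kella and Mandjes [5] later obtained recursions for transient transforms under general service. By Sellke's construction [17], $S$ is also the final size of an SIR epidemic. In that setting, signed exact solutions go back to Whittle [22] and, for general service, to Ball [1] and Picard and Lefèvre [16]. Thus a signed formula for general service would not be new.

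The known asymptotic results treat the regimes separately. They include the threshold limit theorems of von Bahr and Martin-Löf [21] and the critical weak limits in [15, 4]. Large deviations have been computed at exponential order by WKB methods [10, 18]. Sharp estimates are available for *constant* service times, because $S$ is then a component size in an Erdős–Rényi graph; see [19, 2, 11, 7]. We know of no relative-error estimate that is uniform in $n$ for a nonconstant service time, even an exponential one.

We improve the theorem of [3] in two steps. Theorem 2.1 gives a sum over the same Dyck paths for arbitrary service laws and rates. Its terms are nonnegative for exponential service with nonincreasing rates, which includes the whole setting of [3]. They are also nonnegative for log-concave service with i.i.d. exponential arrival times. Theorem 2.2, the main result, evaluates the sum for i.i.d. exponential arrival times under Assumption (A) below. The same formula covers short busy periods, the critical window, the Gaussian peak and both of its large-deviation tails.

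Our recursion extends Takács's ballot formula [20]. We obtain it by combining two first-passage equations, an idea used for diffusions by Buonocore, Nobile and Ricciardi [6] and by Durbin [8]. Tilting, and comparing the start of a conditioned walk with a homogeneous walk, appear for random graphs in [11, 7]. The Brownian excursion area enters through the work of Wright [23] and Spencer [14].

Section 2 states the results. In Section 3 we derive the recursion, prove positivity, estimate the coefficients and solve the recursion asymptotically.

## 2 Model description, Dyck paths and main results

Let the first customer arrive at time $0$, and let $A(x)$ be the number of arrivals in $[0,x]$. The process $A$ jumps from $j$ to $j+1$ at rate $\lambda_j$, where $\lambda_1,\dots,\lambda_{N-1}>0$ and $\lambda_N=0$. Independent exponential arrival times correspond to the *linear rates* $\lambda_j=\lambda(N-j)$. The service times $B_1,B_2,\dots$ are independent copies of $B>0$, independent of $A$. Put
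$$C_k=B_1+\dots+B_k,\qquad X_k=A(C_k)-k .$$
Then $S=\min\{k\ge1:X_k=0\}$ and $s_n=\mathbb P(S=n)$. We let the Markov chain $X$ continue after time $S$. For $1\le k<n\le N$ define
$$p_n=\mathbb P(X_n=0),\qquad q_n=\mathbb E[B_n;X_n=-1],$$
and let $p_{k,n},q_{k,n}$ be the same quantities conditional on $X_k=0$. Set also $p_1=\mathbb P(X_1=0)$. None of these quantities involves a constraint on the intermediate path. Define
$$w_{k,n}=\frac{n-1}{n}\,\frac{p_n}{q_n}\,q_{k,n}-p_{k,n}.$$

Arrivals and departures trace a Dyck path. As in [3], let $\mathcal U_n$ be the set of Dyck paths of order $n$ in which every run of departures ends on the diagonal. Such a path is determined by its return points $1\le k_1<\dots<k_M=n$, so $|\mathcal U_n|=2^{n-1}$.

**Theorem 2.1.** *For every service law and all rates as above,*
$$s_n=\sum_{(k_1,\dots,k_M)\in\,\mathcal U_n}\frac{p_{k_1}}{k_1}\prod_{i=2}^M w_{k_{i-1},k_i}.\tag{2.1}$$
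*All the weights $w_{k,n}$ are nonnegative in each of the following cases:*

*(a) the rates are linear, and $B$ is constant or has a log-concave density;*

*(b) $B$ is exponential and $\lambda_1\ge\dots\ge\lambda_N$.*

Now take linear rates. Let $\phi(\theta)=\mathbb Ee^{-\theta B}$. Under $\mathbb P_\theta$, let the service times be i.i.d. with law $e^{-\theta x}\mathbb P(B\in dx)/\phi(\theta)$. Put
$$r(\theta)=1/\mathbb E_\theta B,\qquad v(\theta)=r(\theta)^2\,\mathbb E_\theta B^2 .$$

**Assumption (A).** The set $\{\theta\in\mathbb R:\phi(\theta)<\infty\}$ is open, and $v\le K$ on it.

Every log-concave density satisfies (A) with $K=2$, since its tilts are log-concave and hence have coefficient of variation at most one. Gamma laws, phase-type laws and laws supported in a compact subset of $(0,\infty)$ satisfy (A) for some $K$.

Let $g(x)=x/(e^x-1)$ and $\tau(x)=1-g(x)$. Given $n$, let $(\theta,c)$ be the unique solution of
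$$c\,r(\theta)=\lambda n,\qquad \theta+r(\theta)g(c)=\lambda(N-n).\tag{2.2}$$
From now on $r=r(\theta)$, $v=v(\theta)$, $\nu=\lambda N-\theta=r\,g(-c)$, and
$$t=c\sqrt{n/v},\qquad D=1+(v-1)g(c)g(-c).$$
Let $\sigma$ be the positive root of $1-\sigma=\mathbb E_\theta e^{-\sigma\nu B}$. It is the probability that a busy period never ends in the $M/G/1$ queue with arrival rate $\nu$ and service law $\mathbb P_\theta$. Finally, let $\mathcal B$ be the area under a standard Brownian excursion, and put
$$\Psi(t)=e^{-t^2/24}\,\mathbb Ee^{t\mathcal B}.$$

**Theorem 2.2.** *Assume linear rates and (A), and write $\bar c=\min(c,1)$. For all $\lambda>0$ and $1\le n\le N$,*
$$s_n=p_n\,\sigma\,\tau(c)\,\frac{2\Psi(t)}{t^2}\left(1+O\Big(\frac{\bar c}{1+n\bar c^{\,2}}\Big)\right),\tag{2.3}$$
$$p_n=\binom{N-1}{n-1}\frac{\phi(\theta)^n\,e^{-ng(c)}(1-e^{-c})^{n-1}}{\sqrt D}\,\big(1+O(1/n)\big).\tag{2.4}$$
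*The implied constants depend only on $K$. In particular, the two formulas together give $s_n$ with relative error $O(n^{-1/2})$.*

For exponential service with rate $\mu$, the constants are absolute and the ingredients are
$$\frac1c+\frac1{1-e^{-c}}=\frac{N+\mu/\lambda}{n},\qquad \phi(\theta)=\frac{\mu c}{\lambda n},\qquad v=2,\qquad \sigma=1-\frac{1-e^{-c}}c .$$

**Corollary 2.3.** *In the setting of Theorem 2.2, let $R_0=\lambda N\,\mathbb EB$ and $L\ge1$. The constants below depend only on $K$ and $L$.*

*(i) If $1/L\le R_0\le L$, the relative error in (2.3) is $O(nN/(N^2+n^3))$. This is $O(N^{-1/3})$ for every $n$, and $O(1/N)$ for $n\ge N/L$.*

*(ii) Let $R_0=1+bN^{-1/3}$ and $n=xN^{2/3}$, with $|b|\le L$ and $1/L\le x\le L$. With $v_0=v(0)$,*
$$N s_n=\frac{\Psi(\sqrt{x^3/v_0})}{\sqrt{2\pi v_0x^3}}\exp\Big(-\frac{x(b-x/2)^2}{2v_0}\Big)\big(1+O(N^{-1/3})\big).$$

Each later busy period is a first busy period for the remaining pool, so Theorem 2.2 applies to it conditionally on the earlier ones. The theorem does not cover heavy-tailed service, and we do not claim that its error term is optimal.

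## 3 The number of customers in the first busy period

### 3.1 Developing a recursion

**Lemma 3.1.** *For $1\le n\le N$, we have $s_n=p_n/n+\sum_{k<n}s_kw_{k,n}$.*

*Proof.* The case $n=1$ is clear, so let $n\ge2$. The chain starts at $1$ and decreases by at most one per step. Hence $X_n=0$ forces $S\le n$, and $X_n=-1$ forces $S<n$. The Markov property at $S$ gives
$$p_n=s_n+\sum_{k<n}s_kp_{k,n},\qquad q_n=\sum_{k<n}s_kq_{k,n}.\tag{3.1}$$
Multiply the second equation by $(n-1)p_n/(nq_n)$ and subtract it from the first. ∎

Iterating the lemma proves (2.1).

For linear rates and $m=n-k$,
$$\begin{aligned}p_n&=\binom{N-1}{n-1}\mathbb E\big[e^{-\lambda(N-n)C_n}(1-e^{-\lambda C_n})^{n-1}\big],\\ p_{k,n}&=\binom{N-k}{m}\mathbb E\big[e^{-\lambda(N-n)C_m}(1-e^{-\lambda C_m})^{m}\big].\end{aligned}\tag{3.2}$$
Let $\tau_n$ and $\tau_{k,n}$ be the means of $\tau(\lambda C_n)$ and $\tau(\lambda C_m)$ under the laws weighted by these two integrands. By exchangeability, $B_n$ may be replaced in $q_n$ and $q_{k,n}$ by the average of the service times involved. Comparing binomial probabilities then gives
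$$\lambda_{n-1}q_n=\tfrac{n-1}{n}\,p_n(1-\tau_n),\qquad \lambda_{n-1}q_{k,n}=p_{k,n}(1-\tau_{k,n}),$$
and therefore
$$w_{k,n}=p_{k,n}\,\frac{\tau_n-\tau_{k,n}}{1-\tau_n}.\tag{3.3}$$

### 3.2 Positivity of the weights

*Proof of Theorem 2.1(a).* For constant $B$, the inequality $\tau_n\ge\tau_{k,n}$ holds because $\tau$ increases. Otherwise $C_m$ has a log-concave density. Adding an independent positive variable then increases it in the likelihood ratio order, so $C_n$ dominates $C_m$ in that order. The ratio of the integrands in (3.2) is $(1-e^{-\lambda x})^{k-1}$, which is nondecreasing. The weighted laws are thus ordered in the same way, and $\tau_n\ge\tau_{k,n}$. ∎

*Proof of Theorem 2.1(b).* Let $\rho_j=\mu/(\mu+\lambda_j)$, where $\mu$ is the service rate, and let $h_m$ be the complete homogeneous symmetric polynomial. For nonnegative arguments, $m\mapsto h_m$ is a convolution of geometric sequences and so is log-concave. A size-biased exponential variable is a sum of two exponentials. Summing over lattice paths therefore gives, with $m=n-k$ and $\Pi=\prod_{j=k}^{n-1}(1-\rho_j)$,
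$$p_{k,n}=\Pi\rho_n\,h_{m-1}(\rho_k,\dots,\rho_n),\qquad \lambda_{n-1}q_{k,n}=\Pi\,h_m(\rho_k,\dots,\rho_{n-1}).$$
The same formulas with $k=1$ and $m=n$ give $p_n$ and $q_n$. Put
$$\Gamma(k,m)=\frac{h_m(\rho_k,\dots,\rho_{n-1})}{h_{m-1}(\rho_k,\dots,\rho_n)}=\frac{h_m}{h_{m-1}}(\rho_k,\dots,\rho_n)-\rho_n .$$
We must show that $(n-1)\Gamma(k,n-k)\ge n\Gamma(1,n)$.

First take $k=1$. By homogeneity assume $\rho_n=1$, and put $a_m=h_m(\rho_1,\dots,\rho_{n-1})$. Newton's identity gives
$$m\Gamma(1,m)=\frac{\sum_{l=1}^m a_{m-l}\sum_{i<n}\rho_i^l}{\sum_{l=1}^m a_{m-l}} .$$
This is an average of a nonincreasing function of $l$. By log-concavity, the weights increase with $m$ in the likelihood ratio order. So $m\Gamma(1,m)$ is nonincreasing, which settles $k=1$.

It remains to show that $\Gamma(k,n-k)$ is nondecreasing in $k$. After scaling $\rho_{k-1}$ to $1$, this is the inequality
$$h_m(1,x)h_m(x)-h_{m+1}(1,x)h_{m-1}(x)\ge0,\qquad x\in[1,\infty)^{m+1}.\tag{3.4}$$
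Put $\eta_i=h_i(x_1-1,\dots,x_{m+1}-1)$. Taking divided differences in the binomial expansion of $(1+y)^d$ gives
$$h_{d-m}(x)=\sum_{i\ge0}\binom d{m+i}\eta_i,\qquad h_{d-m-1}(1,x)=\sum_{i\ge0}\binom d{m+1+i}\eta_i .$$
Let $\alpha_i=\binom{2m+1}{m+1+i}$ and $\beta_i=\binom{2m-1}{m+i}$. By Pascal's rule, the left side of (3.4) equals
$$\sum_{i,j\ge0}\eta_i\eta_j(\alpha_i\beta_{j-1}-\alpha_{i-1}\beta_j).$$
On each line $i+j=\text{const}$, the product $\eta_i\eta_j$ is symmetric and unimodal. It is therefore a nonnegative combination of indicators of intervals $l\le i\le l'$ with $l\ge0$ and $l+l'=i+j$. On such an interval the bracket telescopes to $\alpha_{l'}\beta_{l-1}-\alpha_{l-1}\beta_{l'}$. This is nonnegative, because
$$\beta_i=\alpha_i\,\frac{(m+1+i)(m-i)}{2m(2m+1)}$$
and the last factor is nonincreasing on the integers $i\ge-1$. ∎

### 3.3 Estimating the coefficients

From here on we assume linear rates and (A), and we rescale time so that $\lambda=1$. Implied constants, and a constant $\delta>0$ that may change between occurrences, depend only on $K$.

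Let $(\theta_-,\infty)$ be the domain of $\phi$, so $\theta_-<0$. Differentiation gives $r'=v-1\in[0,K-1]$. If $\theta_-$ is finite, then $\phi\to\infty$ and hence $r\to0$ at $\theta_-$. Thus $\theta-\theta_-\ge r(\theta)/K$. Integrating $(\log\phi)'=-1/r$ now shows that, at every $\theta$,
$$\mathbb E_\theta e^{rB/(2K)}\le e,\qquad\text{and consequently}\qquad v'=O(1/r).\tag{3.5}$$

For real $0\le k\le l\le N$, define $\theta_{k,l}$ and $c_{k,l}$ by
$$c\,r(\theta)=l-k,\qquad \theta+r(\theta)g(c)=N-l .$$
The second equation is equivalent to $\theta+r(\theta)g(-c)=N-k$. After $c$ is eliminated, its left side has derivative $1+(v-1)g(c)g(-c)\in[1,K]$ in $\theta$. It is negative near $\theta_-$ and tends to infinity. So the solution exists and is unique. Write $r_{k,l}$ and $D_{k,l}$ for the corresponding values of $r$ and $D$. Then
$$D_{k,l}\,\partial_k\theta_{k,l}=g'(c_{k,l}),\qquad D_{k,l}\,\partial_l\theta_{k,l}=-1-g'(c_{k,l}).\tag{3.6}$$
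Both partial derivatives lie in $[-1,0]$.

Symbols without subscripts refer to the pair $(0,n)$. We write $c_k,t_k,\sigma_k$ for $c,t,\sigma$ with $n$ replaced by $k$. By (3.6), $c_k/k$ is nondecreasing in $k$.

**Lemma 3.2.** *Let $m\ge1$ be an integer, $a\ge0$ and $\epsilon\in\{0,1\}$. In this lemma let $(\theta,c)$ solve $c\,r(\theta)=m$ and $\theta+r(\theta)g(c)=a$, with $D$ defined accordingly. If $F(x)$ is $1$, $x$ or $\tau(x)$, then*
$$\mathbb E\big[F(C_m)e^{-aC_m}(1-e^{-C_m})^{m-\epsilon}\big]=F(c)\,\phi(\theta)^me^{-mg(c)}(1-e^{-c})^{m-\epsilon}D^{-1/2}e^{O(1/m)}.$$

*Proof.* Put $y=C_m/c-1$, $Z=y\sqrt m$, $\kappa=g(c)g(-c)\le1$ and
$$\chi(y)=\log\frac{1-e^{-c(1+y)}}{1-e^{-c}}-g(c)y .$$
After tilting, the claim is that $\mathbb E_\theta V=D^{-1/2}e^{O(1/m)}$, where
$$V=e^{(m-\epsilon)\chi(y)-\epsilon g(c)y}\,F(c(1+y))/F(c).$$
The function $\chi$ is concave, with $\chi(0)=\chi'(0)=0$ and $\chi''(0)=-\kappa$. Its derivatives of orders two to four are bounded on $y\ge-1/2$, uniformly in $c$. Also, $F$ is concave and nondecreasing, and $x^2F''/F$ is bounded. Hence $V\le e(2+|y|)$, and
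$$V=e^{-\kappa Z^2/2}\Big(1+\frac{\beta_1Z+\beta_3Z^3}{\sqrt m}\Big)+O\Big(\frac{1+Z^8}m\Big)$$
with bounded constants $\beta_1,\beta_3$. For $|y|\le1/2$ this is Taylor's formula. For $|y|>1/2$ the error term dominates all the other terms.

By (3.5), $Z$ is a normalized sum of centred i.i.d. variables with variance $v-1$ and bounded moments of each order. Replace the summands one at a time by Gaussian variables, as in Lindeberg's method. For an odd test function whose derivatives are polynomially bounded, this gives an expectation $O(m^{-1/2})$. For $f(z)=e^{-\kappa z^2/2}$, each replacement costs $O(m^{-3/2})|\mathbb Ef'''(Z')|+O(m^{-2})$, where $Z'$ is the sum of the other terms. Since $f'''$ is odd, this cost is $O(m^{-2})$. Thus $\mathbb E_\theta V=D^{-1/2}+O(1/m)$.

Finally, the Paley–Zygmund and Chebyshev inequalities show that $\{y\ge-1/2,\ Z^2\le8K^2\}$ has probability at least $1/(8K)$. On this event $V\ge\delta$. So $\mathbb E_\theta V$ is bounded below for every $m$, and the lemma follows. ∎

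The lemma proves (2.4). It also gives
$$\tau_n=\tau(c)e^{O(1/n)},\qquad \tau_{k,n}=\tau(c_{k,n})e^{O(1/(n-k))}.\tag{3.7}$$
Define
$$H_k(\vartheta)=\log\frac{\phi(\vartheta)}{N-k-\vartheta},\qquad W(k,l)=(l-k)\big(H_k(\theta_{k,l})+\tau(c_{k,l})\big).$$
With $m=l-k>0$, the number $W(k,l)$ is the stationary value of
$$(\theta,c)\mapsto m\log\phi(\theta)-(N-l-\theta)c+m\log\big(e(1-e^{-c})/m\big).$$
Therefore
$$\partial_kW=-H_k(\theta_{k,l}),\qquad \partial_lW=H_l(\theta_{k,l})=H_k(\theta_{k,l})+c_{k,l}.\tag{3.8}$$
Throughout the rest of the paper, $u=k/n$ and $j=n-k$. Lemma 3.2 and Stirling's formula give
$$p_n=\frac{(N-1)!}{(N-n)!}\,\frac{\nu\,e^{W(0,n)+O(1/n)}}{\sqrt{2\pi nD}},\qquad p_{k,n}=\frac{(N-k)!}{(N-n)!}\,\frac{e^{W(k,n)+O(1/j)}}{\sqrt{2\pi jD_{k,n}}}.\tag{3.9}$$

We need three more quantities:
$$z_k=\frac{p_kp_{k,n}}{p_n},\qquad z^0_k=\mathbb E_\theta\frac{e^{-\nu C_k}(\nu C_k)^{k-1}}{(k-1)!},\qquad \omega_k=\frac{(N-1)!}{(N-k)!}\,\frac{p_{k,n}}{p_n}\,\frac{\phi(\theta)^k}{\nu^{k-1}} .$$
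Here $z_k=\mathbb P(X_k=0\mid X_n=0)$. By Takács's formula [20], $z_k^0/k$ is the probability that a busy period of the $M/G/1$ queue defining $\sigma$ serves $k$ customers. Hence $\sum_{k\ge1}z_k^0/k=1-\sigma$. For $k\le n/2$, (3.9) gives
$$\log\omega_k=W(k,n)-W(0,n)+kH_0(\theta)-\tfrac12\log\frac{(1-u)D_{k,n}}{D}+O(1/n).\tag{3.10}$$

Fix a sufficiently small $c_*>0$, depending only on $K$.

**Lemma 3.3.** *Let $c\le c_*$ and put $\zeta_i=1/i+c+c^3i$. Then $n\sigma\tau(c)=\frac12t^2(1+O(c))$. For $1\le k<n$,*
$$t_k=tu^{3/2}\big(1+O(c(1-u))\big),\qquad \tau_{k,n}/\tau_n=(1-u)e^{O(cu+1/j)},\tag{3.11}$$
$$z_k=\big(2\pi vnu(1-u)\big)^{-1/2}\exp\big(-t^2u(1-u)/8+O(\zeta_{\min(k,j)})\big).\tag{3.12}$$
*Moreover,*
$$z_k^0=(2\pi vk)^{-1/2}\exp\big(-t^2u/8+O(\zeta_k)\big)\qquad(k\ge1),\tag{3.13}$$
$$z_k/z_k^0=(1-u)^{-1/2}\exp\big(t^2u^2/8+O(u\zeta_k)\big)\qquad(k\le n/2).\tag{3.14}$$

*Proof.* With $Y=\nu B$, the equation for $\sigma$ reads
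$$\mathbb E_\theta Y-1=\mathbb E_\theta\big[(e^{-\sigma Y}-1+\sigma Y)/\sigma\big].$$
The left side is $c/2+O(c^2)$. The right side increases in $\sigma$ and equals $\frac12\sigma v(1+O(c+\sigma))$. So $\sigma=(c/v)(1+O(c))$. Since $\tau(c)=c/2+O(c^2)$, the first claim follows.

By (3.6), $|\theta_{x,y}-\theta|\le x+n-y$ for $0\le x\le y\le n$. Since $n=cr$, the values of $r$ and $v$ at $\theta_{x,y}$ differ from those at $\theta$ by factors $1+O(c(x+n-y)/n)$. In particular,
$$c_{0,k}=cu\big(1+O(c(1-u))\big),\qquad c_{k,n}=c(1-u)\big(1+O(cu)\big),$$
and $D_{x,y}=v(1+O(c))$, $D_{k,n}=D(1+O(cu))$. Together with (3.7), this proves (3.11).

*The exponent.* Put $\mathcal E(x)=W(0,x)+W(x,n)-W(0,n)$. By (3.8), $\mathcal E'(x)=H_x(\theta_{0,x})-H_x(\theta_{x,n})$. Substitute $\gamma=(N-x-\vartheta)/r(\vartheta)$. Then
$$\frac{dH_x}{d\gamma}=\frac{\gamma-1}{\gamma\,(1+\gamma(v(\vartheta)-1))},\qquad \mathcal E'(x)=-\int_{g(c_{0,x})}^{g(-c_{x,n})}\frac{dH_x}{d\gamma}\,d\gamma .\tag{3.15}$$
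The denominator is $v(1+O(c))$, and $g(s)=1-s/2+O(s^2)$. With $u=x/n$ we obtain $\mathcal E'(x)=c^2(2u-1)/(8v)+O(c^3)$. Since $\mathcal E(0)=\mathcal E(n)=0$, integration from the nearer endpoint gives
$$\mathcal E(k)=-t^2u(1-u)/8+O(c^3\min(k,j)).$$
Now (3.9) yields (3.12).

To estimate $\mathcal E'(x)-\mathcal E'(0)$, split the range of $\gamma$ into three parts.

- The part $[g(c_{0,x}),1]$ contributes $c^2u^2/(8v)+O(c^3u)$.
- On the common part $[1,g(-c_{x,n})]$ we have $|\partial_x\vartheta|\le1$ at fixed $\gamma$. The two integrands thus differ by a factor $1+O(cu)$, and this part contributes $O(c^3u)$.
- The part $[g(-c_{x,n}),g(-c)]$ contributes $(c^2-c_{x,n}^2)(1+O(c))/(8v)=c^2(2u-u^2)/(8v)+O(c^3u)$.

Adding these and integrating in $x$ gives
$$\mathcal E(k)-k\mathcal E'(0)=t^2u^2/8+O(c^3ku).\tag{3.16}$$

*Comparison with the Poisson queue.* For $0<\xi\le\min(1,N/k)$ put
$$J(\xi)=\mathbb E\Big[e^{-(N-\xi k)C_k}\Big(\frac{1-e^{-\xi C_k}}{\xi}\Big)^{k-1}\Big],$$
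and let $J(0)$ be its limit as $\xi\to0$. Apply Lemma 3.2 to the service time $\xi B$, which satisfies (A) with the same $K$, taking $m=k$ and $a=N/\xi-k$. The saddle point is $(\theta_{0,\xi k}/\xi,\,c_{0,\xi k})$, so
$$\frac{J(\xi)}{(k-1)!}=(N-\theta_{0,\xi k})\frac{\exp(W(0,\xi k)/\xi+O(1/k))}{\sqrt{2\pi kD_{0,\xi k}}}.$$
As $\xi\to0$, $W(0,\xi k)/\xi\to kH_0(\theta_{0,0})$. Since $z_k^0=\nu^{k-1}\phi(\theta)^{-k}J(0)/(k-1)!$ and $\mathcal E'(0)=H_0(\theta_{0,0})-H_0(\theta)$, this proves (3.13).

For (3.14) the error $O(1/k)$ is too large, so we differentiate in $\xi$. The logarithmic derivative of the integrand of $J$ is $\xi^{-1}\big(k\xi C_k-(k-1)\tau(\xi C_k)\big)$. Write $c'=c_{0,\xi k}\le\xi cu$. Lemma 3.2 with $F(x)=x$ and $F=\tau$, followed by (3.8), gives
$$(\log J)'(\xi)=\frac k\xi\big(c'-\tau(c')\big)+O(cu)=\frac{d}{d\xi}\frac{W(0,\xi k)}{\xi}+O(cu).$$
Hence $\log(J(1)/J(0))=W(0,k)-kH_0(\theta_{0,0})+O(cu)$. By definition $z_k/z_k^0=\omega_kJ(1)/J(0)$, so (3.10) and (3.16) give (3.14). ∎

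### 3.4 Solving the recursion

Put $\psi_k=ks_k/p_k$, so that $\mathbb P(S=k\mid X_n=0)=\psi_kz_k/k$. Lemma 3.1 and (3.3) become
$$\psi_n=1+\sum_{k<n}\frac{z_k}{u}\,\frac{\tau_n-\tau_{k,n}}{1-\tau_n}\,\psi_k .\tag{3.17}$$
We need a second form as well. In (3.1), subtract $\lambda_{n-1}$ times the second equation from the first, and use $\sum_k z_k^0/k=1-\sigma$. The result is
$$\psi_n=1-\tau_n+n\tau_n\sigma+n\tau_n\sum_{k\ge1}\frac1k\Big(z_k^0-\mathbf 1_{\{k<n\}}\psi_kz_k\frac{\tau_{k,n}}{\tau_n}\Big).\tag{3.18}$$

We use two published facts about $\mathcal B$. First, let $\mathrm{Con}(n,e)$ count the connected labelled graphs with $n$ vertices and $e$ edges. For fixed $i\ge0$, by [23, 14],
$$\mathrm{Con}(n,n-1+i)\sim n^{n-2+3i/2}\,\mathbb E\mathcal B^i/i!.\tag{3.19}$$
Second, the density of $\mathcal B$ is asymptotic to $72\sqrt{6/\pi}\,x^2e^{-6x^2}$ as $x\to\infty$ [13]. Completing the square in $\Psi$ and $\Psi'$ then gives, for $t\ge0$,
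$$\Psi(t)\asymp1+t^2,\qquad (\log\Psi)'(t)=O(1).\tag{3.20}$$

**Proposition 3.4.** *If $c\le c_*$ and $t\le T$, then $\psi_n=\Psi(t)+O_T(c)$.*

*Proof.* Consider the equation
$$\Phi(t)=1+\int_0^1\mathcal K_t(u)\,\Phi(tu^{3/2})\,du,\qquad \mathcal K_t(u)=\frac{t\,e^{-t^2u(1-u)/8}}{\sqrt{8\pi u(1-u)}} .$$
On any complex disc about $0$, the integral operator maps a function bounded by $|t|^i$ to one bounded by a constant times $|t|^{i+1}/\sqrt{i+1}$. Its Neumann series therefore defines an entire solution $\Phi$.

By Lemma 3.3, the coefficient of $\psi_k$ in (3.17) is
$$n^{-1}\mathcal K_t(u)\big(1+O_T(c+1/k+1/j)\big),\qquad\text{where}\quad n^{-1}\mathcal K_t(u)=O\big(c(k^{-1/2}+j^{-1/2})\big).$$
Also $\Phi(t_k)=\Phi(tu^{3/2})+O_T(c)$. Replacing the integrand on $[u,u+1/n]$ by its value at $u$ costs $O_T(c(k^{-1/2}+j^{-1/2})(1/k+1/j))$, and the interval $[0,1/n]$ contributes $O_T(c)$. Because $c\sqrt n\le T\sqrt K$, all these errors sum to $O_T(c)$.

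The same argument applies to each $l\le n$, since $c_l\le c$ and $t_l\le2T$. Hence $\Delta_l=|\psi_l-\Phi(t_l)|$ satisfies
$$\Delta_l\le O_T(c)\Big(1+\sum_{k<l}\big(k^{-1/2}+(l-k)^{-1/2}\big)\Delta_k\Big).$$
For $M>0$, rearrangement gives
$$\sum_{k<l}\big(k^{-1/2}+(l-k)^{-1/2}\big)e^{-M(l-k)/n}\le2\sqrt{\pi n/M}.$$
Choose $M$ large in terms of $T$ and $K$. Then $\max_l\Delta_le^{-Ml/n}$ is at most $O_T(c)$ plus half of itself. So $\Delta_n=O_T(c)$.

To identify $\Phi$, fix $t>0$ and take $N=n$ and $B\equiv tn^{-3/2}$, so that $c=t/\sqrt n$. The busy period explores one component of the random graph $G(n,1-e^{-c/n})$, and $s_n$ is the probability that this graph is connected. Since $p_n=(1-e^{-c})^{n-1}$,
$$\psi_n=\Big(e^{c/2n}\,\frac{n\sinh(c/2n)}{\sinh(c/2)}\Big)^{n-1}\sum_{i\ge0}\frac{\mathrm{Con}(n,n-1+i)}{n^{n-2}}\,(e^{c/n}-1)^i .$$
The prefactor tends to $e^{-t^2/24}$. The $i$-th term of the sum is at most $2^{-i}$ times the whole sum at $2t$, which is bounded by what we have just proved. Dominated convergence and (3.19) give $\Phi(t)=\Psi(t)$. ∎

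The next step removes the dependence on $T$. Put $\hat\psi_k=k\sigma_k\tau(c_k)+\Psi(t_k)-t_k^2/2$.

**Proposition 3.5.** *If $c\le c_*$, then $\psi_n=\hat\psi_n+O(c)$. Moreover, $\Psi(t)-t^2/2$ is bounded on $[0,\infty)$.*

*Proof.* Put $\varepsilon_k=|\psi_k-\hat\psi_k|/c_k$. By Lemma 3.3, $\hat\psi_k=\Psi(t_k)+O(c_kt_k^2)$. Proposition 3.4 therefore gives
$$\varepsilon_k=O_T(1)\quad\text{whenever }t_k\le T.\tag{3.21}$$
We may thus assume $t\ge1$, so that $1/n\le c^2$. By (3.11) and (3.20),
$$\hat\psi_k=\Psi(tu^{3/2})\exp O\big(cu+ctu^{3/2}(1-u)\big).$$
The error in the exponent is $O(u\zeta_k)$ for $k\le n/2$, and $O(\zeta_j)$ for $k>n/2$.

*Step 1: inserting $\hat\psi_k$ in (3.18).* Let $d_k$ be the $k$-th summand of (3.18) with $\psi_k$ replaced by $\hat\psi_k$. Put $b=(2\pi vn)^{-1/2}$ and
$$G_0(u)=u^{-3/2}e^{-t^2u/8},\qquad G_1(u)=\mathbf 1_{\{u<1\}}\,u^{-3/2}\sqrt{1-u}\;\Psi(tu^{3/2})\,e^{-t^2u(1-u)/8}.$$
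We claim that
$$\sum_{k\ge1}d_k=b\int_0^\infty(G_0-G_1)\,du+O(1/n),\qquad \int_0^\infty|G_0-G_1|\,du=O(1/t).\tag{3.22}$$
We compare $d_k$ with $b$ times the integral over $I_k=[(k-1)/n,k/n]$. The errors will be bounded in terms of
$$e_i=n^{-1}i^{-1/2}\zeta_i\,e^{-\delta c^2i},\qquad\text{for which}\quad \sum_{i\ge1}e_i=O(1/n).$$
Since $t^2u=c^2k/v$ and $c_*$ is small, factors $e^{O(\zeta_i)}$ can be absorbed by decreasing $\delta$.

For $u\le1/2$ write $G_1=G_0e^{\Lambda}$. By (3.20),
$$\Lambda(0)=0,\qquad \Lambda'=O(1+t^2u),\qquad e^\Lambda=O\big((1+t^2u)e^{t^2u/16}\big).$$
Hence
$$G_0-G_1=O(u^{-1/2}e^{-\delta t^2u}),\qquad (G_0-G_1)'=O(u^{-3/2}e^{-\delta t^2u}).$$
For $k\le n/2$, (3.11), (3.13) and (3.14) give
$$d_k=\frac bnG_0(u)e^{O(\zeta_k)}\big(1-e^{\Lambda(u)+O(u\zeta_k)}\big)=\frac bn(G_0-G_1)(u)+O(e_k).$$
Passing to the integral over $I_k$ costs another $O(e_k)$. For $k\ge2$ this follows from the derivative bound, and for $k=1$ both terms are $O(1/n)$.

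For $k>n/2$ we treat the two parts of $d_k$ separately. The first part is $\frac bnG_0(u)e^{O(\zeta_k)}$, and $\log G_0$ varies by $O(\zeta_k)$ on $I_k$. This produces an error $O(e_k)$. For $k<n$, the second part is $\frac bnG_1(u)e^{O(\zeta_j)}$, and $\log G_1$ varies by $O(\zeta_j)$ on $I_k$. In this range
$$G_1=O\big((1-u)^{-1/2}e^{-\delta t^2(1-u)}\big),$$
so the error is $O(e_j)$. The same bound gives $b\int_{I_n}G_1=O(1/n)$. Summing the errors proves the first part of (3.22). The bounds on $G_0-G_1$, $G_0$ and $G_1$ prove the second.

Define
$$\mathcal R(t)=1+\frac t{\sqrt{8\pi}}\int_0^\infty(G_0-G_1)\,du .$$
This function is bounded for $t\ge1$ and does not depend on the queue. We have $n\tau_n=\frac12nc(1+O(c))$, $\frac12ncb=t/\sqrt{8\pi}$ and $c_k/k\le c/n$. So (3.18) and (3.22) give
$$\psi_n=n\sigma\tau(c)+\mathcal R(t)+O(c)+O\Big(c^2\sum_{k<n}\varepsilon_kz_k(1-u)\Big).$$

*Step 2: contraction.* By (3.12), $z_k=O(i^{-1/2}e^{-\delta c^2i})$ with $i=\min(k,j)$. Therefore $c\sum_kz_k=O(1)$, and
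$$c\sum_{n/t\le k<n}z_k(1-u)=O(e^{-\delta t})+O\Big(\frac cn\sum_{j\ge1}j^{1/2}e^{-\delta c^2j}\Big)=O(t^{-2}).$$
For $k<n/t$ we have $t_k\le2$, so $\varepsilon_k=O(1)$ by (3.21). It follows that
$$\psi_n=n\sigma\tau(c)+\mathcal R(t)+O\Big(c\big(1+t^{-2}\max_{k<n}\varepsilon_k\big)\Big).\tag{3.23}$$

Fix $t\ge1$ and let $n\to\infty$ in the constant-service example of Proposition 3.4. By (3.21), the error in (3.23) vanishes in the limit, so $\mathcal R(t)=\Psi(t)-t^2/2$. This proves the second assertion.

Now (3.23) says that $\varepsilon_n\le L(1+t^{-2}\max_{k<n}\varepsilon_k)$ for some $L=L(K)\ge1$. If $t^2\ge2L$, then $\varepsilon_n\le L+\frac12\max_{k<n}\varepsilon_k$. Otherwise (3.21) applies. Since $c_k\le c\le c_*$ for $k<n$, induction on $n$ gives $\varepsilon_n=O(1)$. ∎

**Proposition 3.6.** *If $c\ge c_*$, then $\sigma\ge\delta$ and $\psi_n=n\sigma\tau(c)+O(1)$.*

*Proof.* Put $f_k=\psi_kz_k/k$ and $f_k^0=z_k^0/k$. By (3.7) and (3.18), the second claim follows from
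$$\sum_{k\ge1}\big|\tau_nf_k^0-\mathbf 1_{\{k<n\}}\tau_{k,n}f_k\big|=O(1/n).\tag{3.24}$$
We have $\nu/r=g(-c)\ge1+c_*/2$. So for a small $\eta=\eta(K)>0$,
$$\mathbb E_\theta e^{-(\eta-\eta^2)\nu B}\le1-\eta(1+c_*/2)+O(\eta^2)<(1-\eta)e^{-\delta}.$$
This implies $\sigma>\eta$. Using $x^i/i!\le(1-\eta)^{-i}e^{(1-\eta)x}$, it also implies
$$\mathbb E_\theta\big[e^{-(1-\eta^2)\nu C_k}(\nu C_k)^i/i!\big]\le e^{-\delta k}\qquad(i\le k).\tag{3.25}$$
In particular $f_k^0\le e^{-\delta k}$. Let $\alpha\le\min(\eta^2,1/2)$ be a small constant.

*The range $k\le\alpha n$.* Let $\Omega=\{0<x_1<\dots<x_{k-1}:x_i\le C_i\text{ for all }i\}$. Integrating over the arrival times gives
$$f_k=\omega_k\,\nu^{k-1}\,\mathbb E_\theta\Big[e^{-\nu C_k}\int_\Omega e^{kC_k-\sum_i x_i}\,dx\Big],\qquad f_k^0=\nu^{k-1}\,\mathbb E_\theta\big[e^{-\nu C_k}|\Omega|\big].$$
The inner exponent lies in $[0,kC_k]$. Also $|\Omega|\le C_k^{k-1}/(k-1)!$ and $\nu=n/(1-e^{-c})\ge n$. Thus (3.25) gives
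$$0\le\frac{f_k}{\omega_k}-f_k^0\le\frac{k^2}\nu\,\mathbb E_\theta\Big[e^{-(\nu-k)C_k}\frac{(\nu C_k)^k}{k!}\Big]\le\frac{k^2}ne^{-\delta k}.$$
For $x\le n/2$, (3.6) shows that
$$|\partial_x\theta_{x,n}|/r_{x,n}\le c_{x,n}|g'(c_{x,n})|/(n-x)=O(1/n).$$
Consequently $\log\phi$, $\log r$ and $v$, evaluated at $\theta_{x,n}$, have $x$-derivatives $O(1/n)$, uniformly in $c$. The same then holds for $\log c_{x,n}$, $D_{x,n}$, $\tau(c_{x,n})$ and
$$H_x(\theta_{x,n})=\log\phi(\theta_{x,n})-\log r_{x,n}-\log g(-c_{x,n}).$$
By (3.7), (3.8) and (3.10), we obtain $\tau_{k,n}=\tau_n+O(k/n)$ and $\omega_k=e^{O(k^2/n)}$. For small $\alpha$, the $k$-th term of (3.24) is therefore $O(k^2e^{-\delta k}/n)$.

*The range $k>\alpha n$.* The terms $f_k^0$ sum to $O(e^{-\delta n})$. Since $f_k\le z_k$, it remains to bound $z_k\tau_{k,n}$.

Condition on $X_n=0$. By the proof of Lemma 3.2, the service times then have density $O(1)$ with respect to $\mathbb P_\theta$. Given the service times, the $n-1$ later arrival times are i.i.d. truncated exponentials on $[0,C_n]$. The event $X_k=0$ says that exactly $j$ of them exceed $C_k$. With $C'=C_n-C_k$, each does so with probability
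$$P=\frac{C'}{C_n}\,\frac{g(C_n)}{g(C')}\le\frac{C'}{C_n}\,e^{-C_k/2},$$
because $(\log g)'\le-1/2$ on $[0,\infty)$.

By Chernoff's bound, outside an event of probability $O(e^{-\delta n})$ we have $C_k\ge\alpha c/2$ and $C_n\ge ce^{-\alpha c_*/8}$. In that case $nP\le rC'e^{-\alpha c/8}$. For $\eta'>0$ and $j\ge1$,
$$\mathbb P(\mathrm{Bin}(n-1,P)=j)\le(1+\eta')^{1-j}\,nP\,e^{\eta'nP}.$$
Under $\mathbb P_\theta$, $rC'$ is a sum of $j$ independent variables of mean one that satisfy (3.5), and $e^{-\alpha c/8}\le e^{-\alpha c_*/8}<1$. Taking expectations with $\eta'$ small therefore gives
$$z_k=O\big(e^{-\alpha c/8}e^{-\delta j}+e^{-\delta n}\big).$$

Finally, $\theta\le N-n\le\theta_{k,n}+r_{k,n}$, so $r\le Kr_{k,n}$. By (3.7), $\tau_{k,n}=O(\min(1,cj/n))$. Summing over $j$ gives $\sum_{\alpha n<k<n}z_k\tau_{k,n}=O(1/n)$, which completes (3.24). ∎

*Proof of Theorem 2.2.* Formula (2.4) follows from Lemma 3.2. Put $Q=2n\sigma\tau(c)/t^2=2v\sigma\tau(c)/c^2$. Then (2.3) compares $\psi_n$ with
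$$Q\Psi(t)=n\sigma\tau(c)+Q\big(\Psi(t)-t^2/2\big).$$

If $c\le c_*$, then $Q=1+O(c)$. Proposition 3.5 gives $\psi_n=Q\Psi(t)+O(c)$, and $Q\Psi(t)\asymp1+nc^2$ by (3.20).

If $c\ge c_*$, then $Q=O(1)$. Propositions 3.5 and 3.6 give $\psi_n=Q\Psi(t)+O(1)$, and $Q\Psi(t)\ge\delta n$ by (3.20).

In both cases, dividing by $Q\Psi(t)$ proves (2.3). The last assertion holds because $\bar c/(1+n\bar c^{\,2})\le1/(2\sqrt n)$. ∎

*Proof of Corollary 2.3.* (i) By (2.2), $-r\le\theta\le N$. Since $0\le r'\le K-1$, this gives $r(0)/K\le r\le r(0)+KN$. As $r(0)=N/R_0$, we conclude that $c\asymp n/N$.

(ii) We may assume that $N$ is large. Here $r(0)=N+O(N^{2/3})$, so $\theta_{0,y}=O(N^{2/3})$ for $0\le y\le n$. Up to factors $1+O(N^{-1/3})$, we have $r_{0,y}=\nu=N$, $v=D=v_0$ and $t^2=x^3/v_0$. By Theorem 2.2, $s_n=n^{-1}p_n\Psi(t)(1+O(N^{-1/3}))$.

Since $H_y(0)=-\log(N-y)$, (3.8) and (3.9) give
$$\log\big(p_n\sqrt{2\pi v_0n}\big)=\int_0^n\big(H_y(\theta_{0,y})-H_y(0)\big)\,dy+O(N^{-1/3}).$$
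Apply the first formula of (3.15) between $\gamma=R_0(1-y/N)$ and $\gamma=g(c_{0,y})$. It shows that the integrand is
$$\frac{(y/2N)^2-(bN^{-1/3}-y/N)^2}{2v_0}+O(1/N).$$
Its integral is $-x(b-x/2)^2/(2v_0)+O(N^{-1/3})$, as required. ∎

For background on the epidemic form of the exact recursions and their numerical use, see the survey [9].
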